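\documentclass[twocolumn,times,final]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}

\begin{document}
\begin{frontmatter}

\title{A Simpler Proof of Exactness for the Finite-dimensional Feature Map of a Kernel Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kernel function computes inner products in a Hilbert space whose dimension may be infinite. Once $N$ training points are fixed, however, an explicit map into $\mathbb{R}^N$ reproduces every kernel value that involves a training point. This is the main theorem of Ghiasi-Shirazi and Qaraei (2024). Its known proofs either expand the inner product and cancel the kernel matrix against its inverse, or identify the map with an orthogonal projection. In this paper, we give a two-sentence proof that does neither. The feature vector of a point is by definition the solution of $N$ linear equations, and these equations are the $N$ assertions of the theorem. The argument works for every factorization $K=SS^T$ of the kernel matrix. With one further step, it also covers singular kernel matrices.
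\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
Kernel methods turn linear learning algorithms into nonlinear ones by changing the inner product between data points. A function $k:X\times X\rightarrow\mathbb{R}$ is called a kernel function if, for some real Hilbert space $H$ and some mapping $\psi:X\rightarrow H$,
\begin{equation}
\label{eq:kernel}
k(x,z)=\langle\psi(x),\psi(z)\rangle_H \qquad (x,z\in X).
\end{equation}
The space $H$ is often too large to compute in. Many algorithms, though, only evaluate $k$ when at least one argument is a training point. For them, it is enough to have a finite-dimensional mapping that reproduces these values.

Ghiasi-Shirazi and Qaraei \citep[Theorem 1]{Ghiasi2024} show that such a mapping is obtained by listing the kernel values between a point and the training data, and multiplying this list by $K^{-1/2}$, where $K$ is the kernel matrix. Their proof expands the inner product of two feature vectors, merges the two copies of $K^{-1/2}$, and cancels the result against a row of $K$. The same mapping was studied earlier as the whitened empirical kernel map, or kernel PCA map, and the same cancellation shows that it reproduces $K$ \citep{Scholkopf1999,Scholkopf2002}.

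A second approach is geometric. The mapping is the feature map of the Nystr\"om method \citep{Williams2001} with every training point as a landmark, and it gives orthonormal coordinates for the projection of $\psi(z)$ onto the span of the mapped training data. This view underlies Kwak's nonlinear projection trick \citep{Kwak2013}; see also \citep{Mairal2016}. In matrix language, the theorem says that a Nystr\"om approximation is exact on its selected columns, which is also known for singular matrices \citep[Sections 2.1 and 3.1]{Chen2025}.

In this article, we prove the theorem by reading it off the linear system that defines the mapping. The only thing to check is that the rows of this system are the feature vectors of the training points.

The ingredients of this proof are classical. Placing a new point by solving a linear system against the old coordinates goes back at least to Gower \citep{Gower1968}, and it is how a Cholesky factor is extended by one row. Pazouki and Schaback \citep{Pazouki2011} describe bases of kernel spaces through general factorizations of $K$. The fact that the training features are the columns of $K^{1/2}$ is used in \citep[Section 3.1]{Ghiasi2024}, for PCA, after the theorem has been proved. Our contribution is only the observation that this fact already proves the theorem. We do not know of an earlier proof written this way, although so short an argument may be folklore.

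Section~\ref{sec:proof} states and proves the theorem. Section~\ref{sec:singular} treats singular kernel matrices and other factorizations. Section~\ref{sec:comparison} compares the argument with the two earlier proofs, which are recalled in the appendix.

\section{The explicit feature mapping and the proposed proof}
\label{sec:proof}
Fix a kernel function $k$ and training points $x_1,\ldots,x_N\in X$. Let $K$ be the matrix with entries $k(x_i,x_j)$, and for $z\in X$ put
\begin{equation}
k_z=[k(x_1,z),\ldots,k(x_N,z)]^T.
\end{equation}
As usual, $K^{1/2}$ is the symmetric positive semidefinite square root of $K$, and $K^{-1/2}$ is its inverse. This notation presupposes that $K$ is invertible, as do the statement and the proof in \citep{Ghiasi2024}. We remove that assumption in Section~\ref{sec:singular}.

Let $s_1^T,\ldots,s_N^T$ be the rows of $K^{1/2}$. Since this matrix is symmetric with square $K$,
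\begin{equation}
\label{eq:gram}
\langle s_i,s_j\rangle=k(x_i,x_j) \qquad (1\le i,j\le N).
\end{equation}

\begin{theorem}[{\citep[Theorem 1]{Ghiasi2024}}]
\label{thm:main}
Define $\phi:X\rightarrow\mathbb{R}^N$ by $\phi(z)=K^{-1/2}k_z$. Then, for all $1\le n\le N$ and all $z\in X$,
\begin{equation}
\label{eq:exact}
\langle\phi(x_n),\phi(z)\rangle=k(x_n,z).
\end{equation}
\end{theorem}

\begin{proof}
By definition, $\phi(z)$ is the unique solution $y$ of $K^{1/2}y=k_z$, that is, of
\begin{equation}
\label{eq:system}
\langle s_i,y\rangle=k(x_i,z) \qquad (1\le i\le N).
\end{equation}
By (\ref{eq:gram}), the solution for $z=x_n$ is $s_n$; so $\phi(x_n)=s_n$, and for every $z$ the $n$-th equation of (\ref{eq:system}) is (\ref{eq:exact}).
\end{proof}

\section{Singular kernel matrices and other factorizations}
\label{sec:singular}
For an arbitrary kernel function, $K$ need not be invertible. It is singular, for example, when a training point is repeated, or when $N$ exceeds the dimension of $H$. The proof above adapts to this case, because it uses only (\ref{eq:gram}) and (\ref{eq:system}).

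Let $S$ be any real $N\times r$ matrix with $SS^T=K$. We now write $s_1^T,\ldots,s_N^T$ for the rows of $S$, so that (\ref{eq:gram}) still holds and (\ref{eq:system}) is the system $Sy=k_z$. Let $V\subseteq\mathbb{R}^r$ be the span of the $s_i$. If the system is solvable, its solutions form a translate of $V^\perp$, so exactly one of them lies in $V$. This is the solution of least norm, namely $S^+k_z$, where $S^+$ is the Moore--Penrose inverse.

\begin{theorem}
\label{thm:general}
Let $K=SS^T$ have any rank, and define $\phi:X\rightarrow\mathbb{R}^r$ by $\phi(z)=S^+k_z$. Then (\ref{eq:exact}) holds for all $1\le n\le N$ and all $z\in X$.
\end{theorem}

\begin{proof}
Write $\psi(z)=\sum_j a_j\psi(x_j)+w$ with $w$ orthogonal to every $\psi(x_i)$. Taking inner products with each $\psi(x_i)$ gives $k_z=Ka=S(S^Ta)$, so (\ref{eq:system}) is solvable.

Hence $\phi(z)$ is the unique solution of (\ref{eq:system}) in $V$. By (\ref{eq:gram}), this solution for $z=x_n$ is $s_n$; so $\phi(x_n)=s_n$, and for every $z$ the $n$-th equation of (\ref{eq:system}) is (\ref{eq:exact}).
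\end{proof}

The first paragraph is the standard range condition for positive semidefinite block matrices \citep{Albert1969}. Some such step is necessary, because the singular case depends on $k$ being a kernel beyond the training set. Indeed, take $N=1$ and a symmetric function with $k(x_1,x_1)=0$ and $k(x_1,z)=1$. Then $K=0$ is positive semidefinite, but $\phi=0$ and (\ref{eq:exact}) fails.

The choice $S=K^{1/2}$ gives Theorem~\ref{thm:main} for every kernel matrix, with $K^{-1/2}$ read as $(K^{1/2})^+$. When $K$ is invertible, one may instead take $S$ to be its Cholesky factor, and then (\ref{eq:system}) is solved by forward substitution.

In both theorems, the requirement that one argument be a training point cannot be dropped. For the linear kernel on $\mathbb{R}^2$ with the single training point $x_1=(1,0)$, the point $z=(0,1)$ has $\phi(z)=0$ but $k(z,z)=1$.

\section{Comparing the proposed proof with the earlier proofs}
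\label{sec:comparison}
All three proofs of Theorem~\ref{thm:main} start from the square root of $K$, which is needed to state it. They differ in what they do next.

The cancellation proof is the shorter of the two earlier ones. It substitutes the formula for $\phi$ into both arguments of the inner product. It then uses $(K^{-1/2})^TK^{-1/2}=K^{-1}$, which rests on the rules for inverting a transpose and a product, identifies $k_{x_n}^T$ with a row of $K$, and multiplies that row by $K^{-1}$. The projection proof constructs an orthonormal basis of a subspace of $H$, verifies orthonormality by a similar cancellation, and then applies Parseval's identity.

The proposed proof makes one comparison: equation (\ref{eq:gram}) with $j=n$ is equation (\ref{eq:system}) with $z=x_n$ and $y=s_n$. The matrix $K^{-1}$ never appears, and no inverse is transposed or multiplied by another matrix. All that is used about $K^{-1/2}$ is that it returns the unique solution of a linear system. Since the cancellation proof takes only a few lines, the saving is small in absolute terms: a short matrix calculation is replaced by this comparison.

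\section{Conclusions}
We have shown that the exactness of the explicit feature mapping can be read directly from its defining equations. This has three consequences:
\begin{enumerate}
\item The theorem of \citep{Ghiasi2024} follows, for the same mapping and under the same hypotheses, without calculating the inner product of two feature vectors.
\item The symmetric square root can be replaced by any factor $S$ with $SS^T=K$.
\item Singular kernel matrices require just one additional step, which is to check that the defining equations have a solution.
\end{enumerate}

\appendix
\section{Classical proofs by cancellation and by projection}
We recall the two earlier arguments for invertible $K$, for comparison only. The proof of \citep{Ghiasi2024}, written compactly with the standard basis vector $e_n$, is
\begin{equation}
\begin{aligned}
\langle\phi(x_n),\phi(z)\rangle
&=k_{x_n}^T(K^{-1/2})^TK^{-1/2}k_z\\
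&=k_{x_n}^TK^{-1}k_z\\
&=e_n^TKK^{-1}k_z\\
&=e_n^Tk_z=k(x_n,z).
\end{aligned}
\end{equation}

For the projection proof, put $u_j=\sum_i(K^{-1/2})_{ji}\psi(x_i)$. These vectors have Gram matrix $K^{-1/2}KK^{-1/2}=I$, so they form an orthonormal basis of the span of the $\psi(x_i)$. Let $P$ be the orthogonal projection onto this span. The $j$-th coordinate of $\phi(z)$ is $\langle u_j,\psi(z)\rangle_H$, so Parseval's identity and $P\psi(x_n)=\psi(x_n)$ give
\begin{equation}
\begin{aligned}
\langle\phi(x_n),\phi(z)\rangle
&=\langle P\psi(x_n),P\psi(z)\rangle_H\\
&=\langle\psi(x_n),\psi(z)\rangle_H=k(x_n,z).
\end{aligned}
\end{equation}

\end{document}
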